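# Sparse Input Removes Aliasing: Identifying Nonlinear Causal Networks from Arbitrarily Slow, Partial Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that sparse input makes a nonlinear causal network identifiable however slowly it is sampled. The network follows an unknown analytic differential equation, possibly with feedback. It is hit by occasional shocks whose rates and sizes may depend on the state. It is measured every $\Delta$ time units through an unknown function, in Gaussian noise. Nodes may be hidden, provided the measurements form a delay embedding. For all but countably many $\Delta$, the law of the measurements determines the number of nodes, each node up to a monotone change of scale, and the graph of direct effects. If the dynamics have a nondegenerate equilibrium, it also determines the differential equation itself. No Nyquist condition, faithfulness assumption or independence of the shocks is needed. With Gaussian input, the same conclusions fail at every sampling interval.

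## 1 Introduction

Time series in finance, climate science and neuroscience are usually recorded far more slowly than their variables interact, and many of the variables are not recorded at all. Between two measurements, an effect can cross many edges and pass through hidden nodes. A graph fitted to the measurements then describes dependencies, which can differ greatly from the direct causal effects.

**Sparse input.** Misiakos and Püschel (2025) proposed that time series are driven by a few significant events, or shocks. Their method SpinSVAR fits a structural vector autoregression (SVAR) under this assumption, and in stock data the recovered shocks match company news. They stop short of a causal interpretation. Their model is linear, it has no hidden nodes, and it presumes that measurements are as fast as the effects. As they note, the last two assumptions are doubtful for daily stock prices. We ask whether sparse input is itself enough to lift all three restrictions.

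**Challenges and limitations.** Slow sampling causes *aliasing*: different differential equations, with different graphs, can produce the same sampled process (Phillips, 1973). Non-Gaussian noise helps in linear models (Gong et al., 2015; Tank et al., 2019), but those arguments need the data to be linear mixtures of independent sources. Delay embeddings handle nonlinear dynamics and hidden nodes (Takens, 1981). However, they recover only the sampled dynamics, and only up to an arbitrary change of coordinates, which erases the graph.

**Shocks as natural experiments.** Suppose that a single small shock hits node $j$ between two measurements. The direction in which it displaces the state depends on when it arrived. As the arrival time ranges over the sampling interval, this direction traces a curve. The starting point of the curve reveals node $j$, and its initial velocity reveals the *direct* children of $j$. We show that both can be read from the law of the data, although no shock time is ever observed.

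**Contributions.**

- We prove that the nodes and the graph of a nonlinear network with sparse input are identifiable from slow, partial, noisy measurements (Theorem 2).
- Given a nondegenerate equilibrium, we identify the vector field. If every node has a child and shocks hit one node at a time, we identify the law of the entire continuous-time process (Theorem 3).
- We show that one measured node can suffice, for any graph in which all nodes influence it, and that the Lorenz system is identified at every sampling interval.
- We show by example that the results fail for Gaussian input, and that exceptional sampling intervals do occur.

## 2 Networks with Sparse Input

We describe the dynamics, the input and the measurements. Vectors are columns, and $e_j$ is the $j$th unit vector.

**Dynamics.** The values $x_t\in\mathbb R^d$ of $d$ nodes evolve by
$$dx_t=f(x_t)\,dt+ds_t. \tag{1}$$
The vector field $f$ is real analytic, and its flow $\varphi_t$ exists for all $t\in\mathbb R$. The *causal graph* has an edge $j\to i$, for $i\ne j$, if $\partial_jf_i$ is not identically zero. Cycles are allowed. For linear $f$, (1) is the continuous-time version of a first-order vector autoregression.

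**Sparse input.** The input $s_t$ is constant except for isolated jumps, the shocks. For each nonempty set $J$ of nodes, in state $x$, a shock $s\in\mathbb R^J\subseteq\mathbb R^d$ arrives at rate $q_J(x,s)\,ds$ and moves the state to $x+s$. We write $q_j$ for $q_{\{j\}}$ and call a shock *joint* if $|J|\ge2$. We assume the following.

- **(A1)** Each $q_J\ge 0$ is continuous, and $q_J(x,s)\le\bar q_J(s)$ for a bounded integrable function $\bar q_J$.
- **(A2)** Every node can receive a small shock alone: $q_j(x,0)>0$ for all $j$ and $x$.
- **(A3)** The initial state has a density that is positive almost everywhere.

**Example: stock market.** The nodes are log-prices and unrecorded quantities such as inventories. Company news arrives with Laplacian sizes, so $q_j(x,s)\propto e^{-|s|/\beta}$. Sector news is a joint shock. Dependence of $q_J$ on $x$ lets volatility vary with the state of the market.

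**Measurements.** We observe
$$y_n=h(x_{n\Delta})+\sigma\xi_n,\qquad n=0,1,2,\dots,$$
where $h:\mathbb R^d\to\mathbb R^p$ is analytic, $\sigma\ge0$, and the $\xi_n$ are standard Gaussian vectors, independent of each other and of $x$. Let $F=\varphi_\Delta$. Some condition must exclude nodes that never affect the measurements, and we use the usual one.

- **(A4)** For some $m$, the delay map $\Phi_m=(h,h\circ F,\dots,h\circ F^{m-1})$ is a proper injective immersion.

This holds trivially when all nodes are measured. It is the conclusion of Takens' theorem, with properness in place of compactness.

A *network* consists of $d$, $f$, $q$, $h$, $\sigma$ and an initial law satisfying (A1)–(A4). All of these are unknown.

## 3 Identifying the Network

We first describe the unavoidable ambiguity and the exceptional sampling intervals, and then state the results.

**Relabelings.** A *relabeling* is a map $\psi$ with $\psi(x)_{\pi(j)}=\psi_j(x_j)$, where $\pi$ is a permutation and each $\psi_j$ is an analytic diffeomorphism of $\mathbb R$. It renames the nodes and changes their scales. When $h$ is unknown, the measurements cannot detect it.

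**Shock curves.** Fix a starting state $a$. To first order, a small shock to node $j$ at time $r$ acts like a displacement of $a$ along
$$X_j(r)=D\varphi_r(a)^{-1}e_j .$$
Its direction $c_j(r)=[X_j(r)]$ is an analytic curve in the projective space $\mathbb P^{d-1}$. Node $j$ is *active* at $a$ if $c_j$ is not constant. Let
$$Z_j=\{x:\partial_jf_i(x)=0\text{ for all }i\neq j\}.$$
If $j$ has a child, then $Z_j$ is a null set and $j$ is active at every $a\notin Z_j$. A childless node is never active.

We call $a$ *separating* if the following points are all distinct: $c_j(0),c_j(\Delta),c_j(2\Delta)$ for the active nodes, and $[e_j]$ for the inactive nodes. We use two nonresonance conditions.

- **(R1)** Some separating state lies outside $Z_j$ for every node $j$ that has a child.
- **(R2)** At a given equilibrium $x^*$, the matrix $A=Df(x^*)$ is invertible, $x^*$ is separating, and the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A$ satisfy
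$$\Delta\Big(\sum_l k_l\lambda_l-\lambda_i\Big)\notin2\pi\mathrm i\,\mathbb Z\setminus\{0\}\quad\text{for all } i\text{ and all } k\in\mathbb N_0^d. \tag{2}$$

**Lemma 1.** *For every $f$, (R1) fails for at most countably many $\Delta$. For every equilibrium with invertible $A$, the same is true of (R2).*

The proof is in App. A.1.

**Identifiability of the graph.** Primes denote a second network, measured with the same $\Delta$. It need not satisfy (R1) or (R2).

**Theorem 2.** *Suppose that two networks produce measurements with the same law, and that the first satisfies (R1). Then $d=d'$, and there is a relabeling $\psi$ such that*

1. *$h=h'\circ\psi$;*
2. *the sequences $(\psi(x_{n\Delta}))_n$ and $(x'_{n\Delta})_n$ have the same law;*
3. *the permutation $\pi$ of $\psi$ is an isomorphism of the causal graphs.*

*Proof sketch.* After the noise is removed, blocks of measurements without a shock lie on a $d$-dimensional manifold, and other blocks almost surely avoid it. This recovers the sampled Markov chain up to a diffeomorphism $\psi$. We then magnify its transition law around the shock-free outcome and obtain a measure on the curves $c_j$. The curves may overlap, but their endpoints are the only points of finite density where the measure is asymmetric. Comparing one sampling step with two singles out the starting points. These force $\psi$ to be a relabeling, and the initial velocities give the edges. The full proof is in App. A.2–A.5.

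**Identifiability of the mechanisms.**

**Theorem 3.** *In Theorem 2, suppose that the first network also has an equilibrium satisfying (R2). Then, after the relabeling $\psi$:*

1. *the two vector fields are equal, that is, $D\psi\, f=f'\circ\psi$;*
2. *the single-node shock rates $q_j$ are equal for every node that has a child;*
3. *if every node has a child and the first network has no joint shocks, the two continuous-time processes have the same law.*

*Proof sketch.* At $x^*$, the shock curves are orbits of $e^{-rA}$. Their initial velocities, and the mass they carry, determine which matrix logarithm of $DF(x^*)$ is the true one. The map $F$ then determines the Taylor series of $f$ term by term. Finally, the difference of the two shock operators commutes with the sampled transition operator, and restricting this identity to a coordinate line gives $q_j$. The full proof is in App. A.6.

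When all nodes are measured, $h=h'=\mathrm{id}$ forces $\psi=\mathrm{id}$, and so $f=f'$. The equilibrium need not be stable.

## 4 Related Work

**Sparse input.** Misiakos et al. (2023) introduced sparse root causes for static linear models, and Misiakos and Püschel (2025) carried the idea to SVARs. Poe et al. (2026) prove global identifiability of linear systems with unknown sparse inputs. These works model the system at the rate at which it is measured.

**Aliasing and undersampling.** Phillips (1973) and Hansen and Sargent (1983) studied aliasing in linear systems. For nonlinear systems, it can be excluded by reversibility (Hansen and Scheinkman, 1995) or by sampling fast enough (Zeng et al., 2024). Gong et al. (2015) and Tank et al. (2019) identify subsampled linear autoregressions with independent non-Gaussian noise and no hidden nodes. Recke and Hansen (2026) identify a generic linear Lévy-driven system, up to speed, from its fully observed stationary law. We know of no published result that excludes aliasing for nonlinear, nonreversible networks with hidden nodes at arbitrarily slow sampling.

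**Hidden nodes.** Geiger et al. (2015) identify the observed block of a linear non-Gaussian autoregression when at most half of the nodes are hidden. Delay embedding theorems (Takens, 1981; Sauer et al., 1991) and observability results for networks (Joly, 2012) concern the recovery of states. We use delay embedding only for our first step.

**Causal representation learning.** The idea that sparse changes reveal latent coordinates appears in Klindt et al. (2021), Ahuja et al. (2022) and Brehmer et al. (2022). There, a change is seen before any dynamics spread it. Here it spreads for an unknown time before it is measured. Wang et al. (2026) identify latent stochastic differential equations from changes in the diffusion between environments, whereas we use a single environment.

## 5 Examples

**One measured node.** A single node can satisfy all our assumptions at any sampling interval.

**Proposition 4.** *Let $\Delta>0$, and let $G$ be a directed graph in which every node has a path to node 1. For almost every matrix $A$ with off-diagonal support in $G$, there is $\eta>0$ with the following property. Let $g$ be analytic, with graph contained in $G$, $g(0)=0$, $Dg(0)=0$ and $\sup\|Dg\|\le\eta$. Then $f(x)=Ax+g(x)$ and $h(x)=x_1$ satisfy (A4), (R1) and (R2).*

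The proof is in App. A.7. For these networks, one slowly sampled scalar series determines all hidden nodes, all edges between them, and $f$.

**A chaotic network.** The Lorenz field
$$f(x)=\big(10(x_2-x_1),\; x_1(28-x_3)-x_2,\; x_1x_2-\tfrac83x_3\big)$$
satisfies (R1) and (R2) for every $\Delta>0$ (App. A.7). With sparse input and all nodes measured, it is therefore identified at every sampling interval.

**Gaussian input.** Drive $f(x)=(-x_1-\omega x_2,\ \omega x_1-x_2)$ by standard Brownian motion. The values $\omega=0$ and $\omega=2\pi/\Delta$ give the same transition law at time $\Delta$. So for every $\Delta$, the empty graph cannot be told from a feedback loop. With sparse input it can, since $\omega=0$ satisfies (R1) and (R2) for every $\Delta$.

**An exceptional interval.** Let $f(x)=\omega(-x_2,x_1)$ with $\omega\Delta=2\pi$, and let the shock rates be independent of the state. By the next measurement, each shock has been rotated through an independent uniform angle. Hence $f$, $-f$ and $2f$ give the same sampled process, and Theorem 3 cannot hold for all $\Delta$.

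## 6 Limitations

Our results concern identifiability, and we give no estimator or sample complexity. The proof uses blocks without shocks, whose probability decays exponentially in the shock rate times the block length. We allow measurement noise, but no diffusion inside the network and no explicit delays. Assumption (A2) excludes shock sizes bounded away from zero. We need analyticity, and (A4) is assumed for both networks. We do not know whether Theorem 3 holds without an equilibrium, and we make no general claim about the rates of joint shocks or of shocks to childless nodes.

## 7 Conclusion

Sparse input was proposed as a way to estimate linear dependencies at the rate of the measurements. We have shown that it also determines the direct causal structure at the rate of the system, even when that system is nonlinear and partly hidden. The information lies at the endpoints of the curves traced by single shocks. Estimating these endpoints efficiently is the natural next problem.

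## Appendix A: Mathematical Proofs

### A.1 Preliminaries

An analytic function $g$ on a connected open set either vanishes identically or vanishes only on a null set. In the second case, its zeros are covered by the countably many smooth hypersurfaces $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$.

By (A1), the total rate $\Lambda(x)=\sum_J\int q_J(x,s)\,ds$ is bounded and continuous. Given $x_0$, the density of exactly $k$ shocks in $[0,t]$, with times $\tau_i$, node sets $J_i$ and sizes $s_i$, is
$$\exp\Big(-\int_0^t\Lambda(x_r)\,dr\Big)\prod_{i=1}^kq_{J_i}(x_{\tau_i-},s_i). \tag{3}$$
This formula has four consequences.

- Events that are Lebesgue null in the times and sizes have probability zero.
- The state $x_t$ has a density, because $x_0\mapsto x_t$ is a diffeomorphism for fixed shocks.
- The transition operators $P_t$ preserve bounded continuous functions, by dominated convergence.
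- The probability $v_t(a)$ of no shock in $[0,t]$, starting from $a$, is positive and continuous in $(t,a)$.

The variational equation gives
$$\dot X_j(r)=-D\varphi_r(a)^{-1}\,\partial_jf(\varphi_r(a)). \tag{4}$$
Hence $\dot c_j(r)=0$ if and only if $\varphi_r(a)\in Z_j$.

*Proof of Lemma 1.* Fix any state $a$. A coincidence $c_i(n\Delta)=c_j(n'\Delta)$, with $n,n'\in\{0,1,2\}$ and $(i,n)\ne(j,n')$, is an analytic condition on $\Delta$. So it holds for countably many $\Delta$ or for all $\Delta\in\mathbb R$. In the latter case, $\Delta=0$ gives $i=j$. Then $c_j(r)=c_j(0)$ for all $r$, or $c_j(r)=c_j(r/2)$ for all $r$, and in both cases $c_j$ is constant. Thus $a$ is separating for all but countably many $\Delta$. Apply this to a state outside the null sets $Z_j$, and to $x^*$. Condition (2) also excludes only countably many $\Delta$. ∎

### A.2 Recovering the sampled chain

A *window* is a block of $\ell$ consecutive noise-free values $h(x_{n\Delta})$. It is *quiet* if no shock occurs between its first and last times.

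**Lemma 5.** *Let $\ell\ge2m$, and let $S\subset\mathbb R^{p\ell}$ be a smooth submanifold of dimension at most $d$. The probability that a given window lies in $S$ and is not quiet is zero.*

*Proof.* Shift time so that the window starts at $0$. Fix the number $k\ge1$ of shocks, their node sets, and the sampling interval containing each. There are countably many such choices. The window is then an analytic function of $x_0$, the times and the sizes. These variables range over a connected open set and have a joint density. It suffices to show that the function has rank at least $d+1$ somewhere. It then has rank at least $d+1$ almost everywhere, so the preimage of $S$ is null.

Set all sizes to zero. The derivative in $x_0$ is $D\Phi_\ell(x_0)$, which has rank $d$. Let the first shock occur at time $\tau$ and involve node $j$, and put $X=D\varphi_\tau(x_0)^{-1}e_j$. The derivative in the $j$th component of this shock is zero at the samples before $\tau$. At the samples after $\tau$, it agrees with $D\Phi_\ell(x_0)X$.

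Suppose that this derivative equals $D\Phi_\ell(x_0)w$ for some $w$. One of the two groups contains $m$ consecutive samples, so (A4) gives $w=0$ or $w=X$. Accordingly, the derivative of the last or of the first sample annihilates $X$. That is,
$$\partial_j(h\circ\varphi_{t-\tau})(\varphi_\tau(x_0))=0,$$
where $t\in\{0,(\ell-1)\Delta\}$ depends only on the interval containing $\tau$. If this held for all $x_0$ and all $\tau$ in that interval, analyticity would give $\partial_j(h\circ\varphi_u)\equiv0$ for all $u$. This contradicts (A4). ∎

**Proposition 6.** *If two networks produce measurements with the same law, then $d=d'$. Moreover, there is an analytic diffeomorphism $\psi$ of $\mathbb R^d$ that maps the first initial law to the second and satisfies*
$$h=h'\circ\psi,\qquad \psi\circ F=F'\circ\psi,\qquad \psi_\#P_\Delta(a,\cdot)=P'_\Delta(\psi(a),\cdot)\ \text{ for every }a.$$

*Proof.* Take $m$ valid for both networks, and let $\ell=2m$. The images $\Sigma$ and $\Sigma'$ of $\Phi_\ell$ and $\Phi'_\ell$ are closed analytic submanifolds.

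*Noise.* Suppose $\sigma<\sigma'$. Dividing characteristic functions shows that a window of the first network has the law of a window of the second plus a nondegenerate Gaussian vector. It therefore has a density. But it lies with positive probability in $\Sigma$, whose dimension is $d\le pm<p\ell$. By symmetry, $\sigma=\sigma'$, and the noise-free measurements have the same law.

*States.* By symmetry, assume $d\le d'$. The set $\Sigma$ has positive probability. By Lemma 5, the second network reaches it only through quiet windows. Hence $(\Phi'_\ell)^{-1}(\Sigma)$ has positive Lebesgue measure. This set is closed and is locally the zero set of analytic functions, so it is all of $\mathbb R^{d'}$. Thus $\Sigma'\subseteq\Sigma$ and $d=d'$, and by symmetry $\Sigma=\Sigma'$.

Put $\psi=(\Phi'_\ell)^{-1}\circ\Phi_\ell$. Then $h=h'\circ\psi$. Also $\Phi'_m\circ F'\circ\psi=\Phi_m\circ F=\Phi'_m\circ\psi\circ F$, so $F'\circ\psi=\psi\circ F$.

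*Transitions.* In both networks, almost surely, a window lies in $\Sigma$ exactly when it is quiet. It then determines the states at its sample times, and the states so determined in the two networks correspond under $\psi$.

Let $\nu$ be the law of the last state of the first window, restricted to the event that this window is quiet. It has an almost everywhere positive density. Put $u=v_{(\ell-1)\Delta}$. Start a second window $n\ge0$ steps after the end of the first. On the event that both are quiet, the last state of the first and the first state of the second have joint law
$$\nu(da)\,P_{n\Delta}(a,db)\,u(b).$$
Both this measure and $\nu$ correspond under $\psi$ to their primed versions. Taking $n=0$ gives $u=u'\circ\psi$. Taking $n=1$ then gives the identity for $P_\Delta$. Each holds first almost everywhere and then everywhere, by continuity.

Finally, the first window determines the initial law weighted by $u$, so the initial laws correspond as well. ∎

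### A.3 Magnifying the transition law

Fix $a$ and $t>0$, start at $x_0=a$, and put $z=\varphi_{-t}(x_t)$. Almost surely, $z=a$ exactly when there is no shock. For continuous, compactly supported $g$, define
$$M_\varepsilon(g)=\varepsilon^{-1}\,\mathbb E\big[g\big((z-a)/\varepsilon\big);\ z\ne a\big].$$

**Lemma 7.** *For every $a$, the measures $M_\varepsilon$ are bounded on compact sets as $\varepsilon\to0$. Every vague limit point has the form*
$$M(g)=v_t(a)\sum_j\int_0^tq_j(\varphi_r(a),0)\int_{\mathbb R}g(sX_j(r))\,ds\,dr+M_0(g),$$
*where $M_0$ is a nonnegative measure on the axes $\mathbb Re_j$ of the inactive nodes.*

*Proof.* Decomposing by the last shock gives
$$M_\varepsilon(g)=\frac1\varepsilon\sum_J\int_0^t\mathbb E\int_{\mathbb R^J}g\Big(\frac{\varphi_{-r}(x_r+s)-a}{\varepsilon}\Big)\,q_J(x_r,s)\,v_{t-r}(x_r+s)\,ds\,dr .$$
For small $\varepsilon$, the integrand vanishes unless $|x_r+s-\varphi_r(a)|\le C\varepsilon$, where $C$ depends only on $f$, $a$, $t$ and the support of $g$. The inner integral is therefore uniformly $O(\varepsilon^{|J|})$. This proves boundedness and shows that the terms with $|J|\ge2$ vanish in the limit.

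For $J=\{j\}$, dominated convergence shows that only the event
$$x_r-\varphi_r(a)\in\mathbb Re_j \tag{5}$$
contributes. We split this event in two.

*No shock before $r$.* This has probability $v_r(a)$, and then $x_r=\varphi_r(a)$. Substituting $\varepsilon s$ for $s$ and using $v_r(a)v_{t-r}(\varphi_r(a))=v_t(a)$ gives the explicit term.

*Some shock before $r$.* Suppose that such pairs of a path and a time $r$ satisfy (5) on a set of positive measure. Then, with positive probability, there is a shock at some time $\tau$ such that (5) holds on a set of positive length before the next shock. By analyticity, (5) holds on that whole interval, including at $r=\tau$.

Almost surely this shock involves only node $j$, since any other component would have to take one prescribed value. Differentiating (5) from the right at $\tau$ gives
$$f_i(\varphi_\tau(a)+se_j)=f_i(\varphi_\tau(a))\quad\text{for all }i\ne j,$$
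where $s=(x_\tau-\varphi_\tau(a))_j$. For each shock, the pair $(\tau,s)$ has an absolutely continuous law. So this identity holds on a set of positive measure in $\mathbb R^2$, and hence on all of $\mathbb R^2$.

Consequently, $\varphi_r$ maps $a+\mathbb Re_j$ onto $\varphi_r(a)+\mathbb Re_j$ for every $r$. Thus $j$ is inactive, and these paths end with $z-a\in\mathbb Re_j$. They contribute only to $M_0$. ∎

Now let $\psi$ be as in Proposition 6, let $T=D\psi(a)$, and let $t\in\{\Delta,2\Delta\}$. The map $\psi$ sends the law of $z$ to its primed version started at $\psi(a)$. We have $\psi(z)-\psi(a)=T(z-a)+O(|z-a|^2)$, and $M_\varepsilon$ is locally bounded. So along a sequence with $M_\varepsilon\to M$, the primed measures converge to $T_\#M$.

Restrict $M$ to the punctured unit ball and project it to $\mathbb P^{d-1}$. By Lemma 7, the resulting finite measure $\mu_t$ has two representations:
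$$\mu_t=\sum_j(c_j)_\#\big(\omega_j(r)\,dr\big)+\text{atoms}=\sum_j(c'_j)_\#\big(\omega'_j(r)\,dr\big)+\text{atoms}. \tag{6}$$
Here $r\in[0,t]$, and on each side the additional atoms sit at the values of that side's constant curves. The primed curves are $c'_j=[X'_j]$, where $X'_j(r)=T^{-1}D\varphi'_r(\psi(a))^{-1}e_j$. The weights are
$$\omega_j(r)=\frac{2v_t(a)\,q_j(\varphi_r(a),0)}{|X_j(r)|},\qquad \omega'_j(r)=\frac{2v'_t(\psi(a))\,q'_j(\varphi'_r(\psi(a)),0)}{|X'_j(r)|}. \tag{7}$$
They are continuous, and positive by (A2).

### A.4 Reading off the endpoints

**Lemma 8.** *Let $a$ be separating. Suppose that no point $c_j(0),c_j(\Delta),c_j(2\Delta)$ of an active node is a critical value of a nonconstant curve $c_i$. Then there is a permutation $\pi$ such that $Te_j$ is a multiple of $e_{\pi(j)}$ for every $j$, and there are numbers $\alpha_j>0$ such that*
$$\big(T^{-1}Df'(\psi(a))\,T\big)_{ij}=\alpha_j\,Df(a)_{ij}\qquad\text{for all }i\ne j. \tag{8}$$
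*The curve $c'_{\pi(j)}$ is constant exactly when $c_j$ is. For active $j$, we have $\alpha_j=\omega'_{\pi(j)}(0)/\omega_j(0)$, with the weights of $\mu_\Delta$.*

*Proof.* A nonconstant analytic curve takes each value finitely often on $[0,t]$. So the atoms of $\mu_t$ are exactly the values of the constant curves, on either side of (6). The starting points of the curves on each side are distinct. Hence the constant curves match, and both sides have the same number $k$ of nonconstant curves.

Let $P=[b]$, with $|b|=1$, be a point that is not an atom. Use the chart $w\mapsto[b+w]$, $w\perp b$. Call $P$ a *tip* of $\mu_t$ if $\mu_t(|w|<\varepsilon)=O(\varepsilon)$ and the limit
$$\beta(P)=\lim_{\varepsilon\to0}\varepsilon^{-2}\int_{|w|<\varepsilon}w\,d\mu_t$$
exists and is nonzero. This notion depends only on $\mu_t$, so we may compute it from either side of (6).

If a curve passes through $P$ with zero velocity, it puts mass at least of order $\sqrt\varepsilon$ in the ball, and $P$ is not a tip. Otherwise the mass is $O(\varepsilon)$, and each of the finitely many passages through $P$ contributes to $\beta(P)$ as follows:

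- a passage at an interior time contributes $0$, by symmetry to first order;
- a passage at time $0$ contributes $\omega_j(0)\,\dot c_j(0)\big/\big(2|\dot c_j(0)|^2\big)$;
- a passage at time $t$ contributes $-\omega_j(t)\,\dot c_j(t)\big/\big(2|\dot c_j(t)|^2\big)$.

By the hypotheses, $\mu_t$ therefore has exactly $2k$ tips, namely $c_j(0)$ and $c_j(t)$ for the active nodes. Each tip must also be an endpoint of a nonconstant primed curve, and there are at most $2k$ such endpoints. So these endpoints are distinct, and all of them are tips.

The common tips of $\mu_\Delta$ and $\mu_{2\Delta}$ are exactly the $k$ points $c_j(0)=[e_j]$ of the active nodes. The $k$ starting points of the nonconstant primed curves are common tips. Together with the matching of constant curves, this gives a permutation $\pi$ with $[T^{-1}e_{\pi(j)}]=[e_j]$ for all $j$.

For active $j$, computing $\beta([e_j])$ from both sides gives $\dot c'_{\pi(j)}(0)=\alpha_j\dot c_j(0)$, with the stated $\alpha_j$. For inactive $j$, both velocities vanish, and we set $\alpha_j=1$. By (4), in the chart at $[e_j]$ the two velocities are the negatives of the off-diagonal parts of column $j$ of $T^{-1}Df'(\psi(a))T$ and of $Df(a)$. This proves (8). ∎

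### A.5 Proof of Theorem 2

By (R1) and continuity, there is a nonempty open set $U$ of separating states that avoids $Z_j$ for every node $j$ with a child. On $U$, the active nodes are exactly the nodes with a child.

We claim that almost every $a\in U$ satisfies the remaining hypothesis of Lemma 8. Suppose that it fails at $a$. Then there are active nodes $i,j$, a time $t\in\{0,\Delta,2\Delta\}$ and a time $r$ such that $b=\varphi_r(a)\in Z_i$ and $c_i(r)=c_j(t)$. The last equation says that $t-r$ belongs to
$$I_b=\{u\in\mathbb R:\ D\varphi_u(b)e_i\in\mathbb Re_j\}.$$
By analyticity, $I_b$ is countable or equal to $\mathbb R$.

If $I_b=\mathbb R$, then $u=0$ gives $i=j$. Differentiating in $u$ then shows that the whole orbit of $b$ lies in $Z_i$. This is impossible, because $a\notin Z_i$.

So $\varphi_t(a)$ lies in the image of $\{(b,u):b\in Z_i,\ u\in I_b\ne\mathbb R\}$ under $(b,u)\mapsto\varphi_u(b)$. Cover $Z_i$ by countably many smooth hypersurfaces $H$. By Fubini's theorem, this set of pairs is null in each $d$-dimensional manifold $H\times\mathbb R$. Its smooth image is therefore null in $\mathbb R^d$, which proves the claim.

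Thus Lemma 8 applies, with one and the same permutation $\pi$, on a set $E$ of positive measure. The analytic function $(D\psi)_{ij}$ vanishes on $E$ whenever $i\neq\pi(j)$, so it vanishes everywhere. Hence $\psi$ is a relabeling.

By (8), for $i\ne j$ the analytic functions $\partial_jf_i$ and $(\partial_{\pi(j)}f'_{\pi(i)})\circ\psi$ have the same zeros in $E$. So one vanishes identically exactly when the other does, and $\pi$ is an isomorphism of the graphs. Statements 1 and 2 follow from Proposition 6. ∎

### A.6 Proof of Theorem 3

Let $\tilde f=(D\psi)^{-1}f'\circ\psi$. This analytic vector field also has time-$\Delta$ map $F$. Translate coordinates so that $x^*=0$.

**Step 1: the linear parts agree.** A flow preserves its vector field, so $e^{\Delta A}\tilde f(0)=\tilde f(0)$. The matrix $e^{\Delta A}$ does not have eigenvalue $1$, by invertibility of $A$ and by (2) with $k=0$. Hence $\tilde f(0)=0$. Put $A'=D\tilde f(0)=T^{-1}Df'(\psi(0))T$, where $T=D\psi(0)$. Then $e^{\Delta A'}=e^{\Delta A}$.

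By (2), distinct eigenvalues of $\Delta A$ have distinct exponentials. Therefore $A$ is a polynomial in $e^{\Delta A}$, and so it commutes with $A'$. It follows that $N=A'-A$ satisfies $e^{\Delta N}=I$. Thus $N$ has purely imaginary spectrum, and averaging over a period gives a norm $\|\cdot\|_*$ that is invariant under all $e^{rN}$.

At $a=0$, the curves are $c_j(r)=[e^{-rA}e_j]$ and $c'_{\pi(j)}(r)=[e^{-rA'}e_j]$. By (4), the nonconstant $c_j$ have no critical points. So Lemma 8 applies and gives
$$Ne_j=(\alpha_j-1)Ae_j+\gamma_je_j\qquad\text{for some }\gamma_j\in\mathbb R. \tag{9}$$
By (7), the weights of $\mu_\Delta$ have the form
$$\omega_j(r)=\frac{w_j}{|e^{-rA}e_j|},\qquad \omega'_{\pi(j)}(r)=\frac{w'_j}{|e^{-rA'}e_j|},$$
with positive constants $w_j,w_j'$. For active $j$, Lemma 8 gives $w'_j=\alpha_jw_j$.

Fix an active node $j$, and let $K$ be the smallest $A$-invariant subspace containing $e_j$. Since $N$ commutes with $A$, (9) gives $N=(\alpha_j-1)A+\gamma_jI$ on $K$. So $K$ is also $A'$-invariant.

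Let $L$ be the set of active nodes $i$ with $e_i\in K$. For $i\in L$, the vectors $e_i$ and $Ae_i$ are independent, so (9) gives $\alpha_i=\alpha_j$. The curves of nodes with $e_i\notin K$ never meet $K$, on either side of (6).

Integrate against $\mu_\Delta$ the function that equals $|z|/\|z\|_*$ at $[z]$ if $z\in K$ and $[z]$ is not an atom, and equals zero otherwise. The two sides of (6) give
$$\sum_{i\in L}w_i\int_0^\Delta\frac{dr}{\|e^{-rA}e_i\|_*}=\sum_{i\in L}w'_i\int_0^\Delta\frac{dr}{\|e^{-rA'}e_i\|_*}.$$
Since $e^{-rA'}=e^{-rN}e^{-rA}$, the corresponding integrals are equal. The right side is thus $\alpha_j$ times the left side, which is positive. Hence $\alpha_j=1$.

Inactive nodes have $\alpha_j=1$ by definition. So (9) reads $Ne_j=\gamma_je_j$ for every $j$. The only possible real eigenvalue of $N$ is $0$. Therefore $N=0$ and $A'=A$.

**Step 2: the vector fields agree.** We use the homological operator from the theory of Poincaré normal forms (Arnold, 1988, §22). On vector fields whose components are homogeneous polynomials of degree $n$, it is $(\mathcal Hg)(x)=Dg(x)Ax-Ag(x)$. Its eigenvalues are $\sum_lk_l\lambda_l-\lambda_i$ with $\sum_lk_l=n$.

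Suppose $\tilde f\ne f$. By analyticity and Step 1, $\tilde f-f=g+O(|x|^{n+1})$, where $g\neq0$ is homogeneous of degree $n\ge2$. By variation of constants, the time-$\Delta$ maps differ by
$$e^{\Delta A}\int_0^\Delta e^{-tA}g(e^{tA}x)\,dt+O(|x|^{n+1}).$$
These maps are equal, so $\int_0^\Delta e^{t\mathcal H}g\,dt=0$. The operator $\int_0^\Delta e^{t\mathcal H}dt$ has eigenvalues $\int_0^\Delta e^{t\zeta}dt$, where $\zeta$ ranges over the eigenvalues of $\mathcal H$. By (2), none of them is zero. So $g=0$, a contradiction. This proves statement 1.

**Step 3: the shock rates agree.** Pull the second process back by the relabeling $\psi$. It has flow $\varphi_t$, continuous rates $\tilde q_J$, a bounded continuous total rate $\tilde\Lambda$, and transition operators $\tilde P_t$ with $\tilde P_\Delta=P_\Delta$. Define
$$\mathcal Dg(x)=\sum_J\int\big(g(x+s)-g(x)\big)\,(\tilde q_J-q_J)(x,s)\,ds .$$
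For bounded continuous $g$, (3) shows that $(\tilde P_tg-P_tg)/t\to\mathcal Dg$ pointwise and boundedly as $t\to0$. Both $P_t$ and $\tilde P_t$ commute with $P_\Delta$. Hence, as finite signed measures,
$$(\mathcal DP_\Delta)(a,\cdot)=(P_\Delta\mathcal D)(a,\cdot). \tag{10}$$

Let $j$ have a child. At the state given by (R1), $D\varphi_\Delta(a)e_j$ lies on no coordinate axis. By analyticity, the same holds for almost every $a$. Fix such an $a$. Then $D\varphi_r(a)e_j$ lies on an axis for only finitely many $r\in[0,\Delta]$, and not for $r=\Delta$.

Pull (10) back by $F$ and restrict it to the punctured line $\Gamma=\{a+se_j:s\ne0\}$. Each side is a signed mixture of paths with possibly one extra jump. The extra jump occurs at time $0$ on the left and at time $\Delta$ on the right. Paths without any jump end at $a\notin\Gamma$.

For any other path, let the last jump have time $r$ and node set $J$, and let $b$ be the state before it. The pulled-back endpoint is $\varphi_{-r}(b+s)$, with $s\in\mathbb R^J$. Suppose that it lies in $\Gamma$ for a set of $s$ of positive measure. Then $J=\{i\}$ for some $i$. By analyticity, $\varphi_r$ maps the line $a+\mathbb Re_j$ into $b+\mathbb Re_i$, so $D\varphi_r(a)e_j\in\mathbb Re_i$. This excludes $r=\Delta$ and almost every $r\in(0,\Delta)$. For $r=0$ it forces $i=j$.

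So the right side of (10) gives no mass to $\Gamma$, while the left side restricts to
$$(\tilde q_j-q_j)(a,s)\,v_\Delta(a+se_j)\,ds.$$
Hence $\tilde q_j=q_j$ almost everywhere, and everywhere by continuity. This proves statement 2.

Under the assumptions of statement 3, it follows that $\tilde\Lambda\ge\Lambda$. The atom of $P_\Delta(a,\cdot)$ has mass $\exp(-\int_0^\Delta\Lambda(\varphi_r(a))\,dr)$, and the same formula holds with $\tilde\Lambda$. So $\tilde\Lambda=\Lambda$, and the second network has no joint shocks either. The flows, rates and initial laws now all agree, and (3) gives statement 3. ∎

### A.7 The examples

*Proof of Proposition 4.* Let $O$ be the matrix with rows $e_1^\top e^{n\Delta A}$, for $0\le n<d$. We first find one $A$ with $\det O\ne0$. Choose a spanning tree of $G$ directed toward node 1. Give its edges weight $1$ and the other edges weight $0$, and choose distinct diagonal entries $a_j$.

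The eigenvector for $a_j$ is supported on the path from $j$ to $1$. Its entry at a later node $i$ of that path is the previous entry divided by $a_j-a_i$, so its entry at node 1 is nonzero. In this eigenbasis, $O$ is an invertible Vandermonde matrix times an invertible diagonal matrix. By analyticity, $\det O\ne0$ for almost every $A$.

The field $f$ is globally Lipschitz, so its flow exists for all times. Gronwall's inequality gives $\sup_x\|D\Phi_d(x)-O\|\to0$ as $\eta\to0$. For small $\eta$, the map $O^{-1}\Phi_d$ is the identity plus a contraction. It is therefore a diffeomorphism, which gives (A4).

Almost every $A$ is invertible and has nonzero weight on every edge of $G$. Then $0\notin Z_j$ for every node with a child, so (R2) at $0$ implies (R1). Condition (R2) at $0$ depends only on $\Delta A$. By Lemma 1, it fails at only countably many points of each ray of such matrices, and hence on a null set. ∎

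*The Lorenz system.* The cubic terms in $x\cdot f(x)$ cancel, so the flow exists for all times. At the origin,
$$A=B\oplus\big(-\tfrac83\big),\qquad B=\begin{pmatrix}-10&10\\28&-1\end{pmatrix}.$$
The eigenvalues are real and nonzero, so (2) holds. Node 3 is inactive at the origin. The matrix $e^{tB}$ has positive entries for $t>0$, so it maps no axis to an axis. Hence the origin is separating, and (R2) holds for every $\Delta$.

Now take $a=(\varepsilon,\varepsilon,0)$ with small $\varepsilon>0$. This state lies outside every $Z_j$. By continuity, the six points on $c_1$ and $c_2$ remain distinct from each other and from the three points on $c_3$. For $0\le t<t'\le2\Delta$, the first two components of $D\varphi_{t'-t}(\varphi_t(a))e_3$ are
$$-\varepsilon\int_t^{t'}\big(e^{uB}\mathbf 1\big)_1\,e^{-8(u-t)/3}\,e^{(t'-u)B}e_2\,du+O(\varepsilon^2),$$
where $\mathbf 1=(1,1)^\top$. The integral has positive entries. So for small $\varepsilon$, the points $c_3(0),c_3(\Delta),c_3(2\Delta)$ are distinct, and (R1) holds. ∎
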